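# Optimal product design when one product can win the whole market: Logarithmic thresholds for share and line size

Claude

*Autonomous unpublished manuscript*

**Abstract:** The share-of-choices problem is studied under the promise that some product is preferred to status quo by every consumer. Part worths are additive and otherwise arbitrary. Suppose that attributes have at most $J$ levels and that the promised product gains each consumer at least a fraction $\delta$ of his or her utility range. A heuristic based on the digits of a linear-programming solution finds a line of $\lfloor\log_{J/(J-1)}(1/\delta)\rfloor+1$ products that wins every consumer. For fixed $J$ and small $\delta$, this size is optimal up to an additive $O(\log\log(1/\delta))$ unless P = NP. For two-level attributes, the best single-product share that can be guaranteed in polynomial time is $(1+o(1))/\log_2(1/\delta)$ as $\delta\to0$, unless P = NP. With $K$ two-level attributes and no margin, a randomized heuristic obtains expected share $\Omega(1/\log K)$, and the exponent of $\log K$ is optimal unless NP ⊆ BPP. These margin-free bounds also hold for the fraction of inequalities that can be satisfied in a feasible 0–1 integer program.

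**Keywords:** Computational complexity, heuristics, worst case, product lines, conjoint analysis, integer programming

## 1. Introduction

Conjoint analysis represents a consumer's utility for a product as a sum of part worths, one for the level of each attribute. In the share-of-choices problem, a firm chooses the levels so that as many consumers as possible prefer the resulting profile to their status-quo items.

Kohli and Krishnamurti (1989) proved this problem NP-hard, treating separately the case in which every consumer is to be won. They proposed two heuristics and showed that neither has a positive worst-case ratio. In their example for the dynamic-programming heuristic, one profile wins the entire market while the heuristic wins a single consumer. They closed by asking for procedures that build product lines directly from attribute levels.

Later work supplied product-line heuristics (Kohli and Sukumar, 1990; Belloni et al., 2008) and exact methods (Camm et al., 2006; Akçakuş and Mišić, 2021). A useful guarantee for all instances is not to be expected, because maximizing the number of satisfied inequalities in 0–1 variables is as hard to approximate as independent set (Amaldi and Kann, 1995). That result concerns markets in which consumers conflict. We consider markets, or target segments, in which one product can win everybody. Two questions arise:

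(i) If such a product exists, what share can be guaranteed in polynomial time?

(ii) How many efficiently computed products are needed to win everybody?

Let attributes have at most $J$ levels, and let the promised product beat each status quo by a fraction $\delta$ of the consumer's utility range. Maximizing average normalized utility guarantees a share of $\delta$. We improve this exponentially and prove corresponding limits. Put

$$\Lambda(\delta)=\frac{\ln(1/\delta)}{\ln(J/(J-1))}.$$

- **Lines.** A line of $\lfloor\Lambda(\delta)\rfloor+1$ products that wins everybody can be found in polynomial time. For fixed $J$ and small $\delta$, finding one of size $\Lambda(\delta)-C\log\log(1/\delta)$ is NP-hard, where $C$ depends on $J$.
- **Single products.** For $J=2$, the optimal polynomial-time guarantee is $(1+o(1))/\log_2(1/\delta)$ unless P = NP. For fixed $J>2$, our bounds differ asymptotically by a factor of at most $\log_2J$.
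- **Exceptions.** The share guarantee survives asymptotically if the promise fails for a fraction $o(\delta)$ of consumers. If it may fail for a fraction $\delta^a$ with $a<1$, even a share that is a small power of $\delta$ is NP-hard to obtain.
- **No margin.** With $K$ attributes, expected share $\Omega(1/(J\log K))$ is attainable. Share $(\log K)^{-1+\epsilon}$ is not, even for $J=2$, unless NP ⊆ BPP.

We know of no earlier logarithmic guarantee or matching hardness result for feasible 0–1 programs. The closest work concerns nearly consistent halfspace learning (Guruswami and Raghavendra, 2009; Diakonikolas, Kane and Manurangsi, 2019) and fixed threshold predicates (Potechin, 2018). Question (ii) is a covering problem in the sense of Guruswami, Håstad and Sudan (2002).

Our main reduction follows Raghavendra's (2008) idea of turning an integrality gap into hardness. His theorem uses semidefinite gaps and unique games, and does not cover satisfiable instances. Ours turns linear-programming gaps into satisfiable instances. Geometrically decreasing probabilities, which drive our gaps, also appear in Guruswami and Zhou's (2012) analysis of Horn formulas.

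Section 2 proves the intractability results. Section 3 gives the linear program and Section 4 the heuristics. Section 5 establishes their worst-case performance.

## 2. Intractability of unanimous problems

There are $I$ consumers and $K$ attributes, each with at most $J$ levels. A *profile* $x$ has $x_{jk}=1$ if attribute $k$ is at level $j$, and $x_{jk}=0$ otherwise. All profiles are feasible. Consumer $i$'s utility relative to status quo is

$$c_i(x)=\sum_{j,k}c_{ijk}x_{jk}.$$

The data are rational. Each nonzero $c_i$ is scaled so that $\max c_i-\min c_i=1$. As $c_i$ vanishes at the status quo, $|c_i|\le1$.

A profile *wins* consumer $i$ if $c_i(x)>0$, and wins *with margin* $\delta$ if $c_i(x)\ge\delta$. Its *share* is the fraction of consumers won. A *line* is a set of profiles, and it wins the consumers won by its members. A problem is *unanimous* if some profile wins every consumer, and *$\delta$-unanimous* if some profile does so with margin $\delta$.

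**Theorem 1.** *Fix $J\ge2$ and $a\in(0,1)$. There is a constant $C=C(J)$ such that, for every sufficiently small fixed $\delta$, each of the following tasks is NP-hard.*

*(a) Given a $\delta$-unanimous problem, find a line of at most $\Lambda(\delta)-C\log\log(1/\delta)$ profiles that wins every consumer.*

*(b) Given a $\delta$-unanimous problem, find a profile with share at least*
$$\frac1{(J-1)\log_J(1/\delta)-C\log\log(1/\delta)}.$$

*(c) Given a problem in which some profile wins a fraction $1-\delta^a$ of consumers with margin $\delta$, find a profile with share greater than $\delta^{(1-a)/5}$.*

We first give a general reduction and then apply it to three small markets.

### Templates

A *template* is a fixed market with rational data and levels $0,\dots,J-1$. Let $\nu$ range over its $N$ pairs $(j,k)$ with $j\ge1$, and describe profiles by the coordinates $x_\nu$. Consumer $i$ is won if $w_i\cdot x>\theta_i$, where $\|w_i\|_1=1$.

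The template also specifies $\kappa\in(0,\frac12]$ and probabilities $p_\nu\in[p_*,\frac12]$, with $p_*>0$, that sum to at most one within each attribute. We require that every consumer be lost by some profile, and that

$$w_i\cdot z>\theta_i\quad\text{for all }i\text{ and all }z\in Q=\{z:|z_\nu-p_\nu|\le\kappa p_\nu\text{ for all }\nu\}.\tag{1}$$

In particular $|\theta_i|\le1$. Let $S$ be the largest share of a profile in the template. Let $M$ be the smallest size of a line that wins all its consumers.

**Lemma 1.** *Fix a template and rationals $\epsilon\in(0,\frac12]$ and $r\in(0,\frac18]$ with*

$$r\ln\frac1{rp_*}\le\Big(\frac{\kappa\epsilon}{50N}\Big)^2.\tag{2}$$

*It is NP-hard to distinguish the following cases, for problems with at most $J$ levels per attribute:*

*(i) The problem is $(\kappa\epsilon rp_*/30)$-unanimous.*

*(ii) Every profile has share at most $S+3\epsilon$, and every line winning all consumers has at least $\min\{M,1/(3\epsilon)\}$ profiles.*

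**Proof.** A *2-to-1 game* is a bipartite multigraph with a two-to-one map $\pi_e:[2n]\to[n]$ on each edge $e=(u,v)$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. The value of the game is the largest fraction of edges that a labeling satisfies. For every $\zeta>0$ there is an $n$ for which distinguishing value at least $1-\zeta$ from value at most $\zeta$ is NP-hard (Dinur et al., 2018; Khot, Minzer and Safra, 2023).¹

Take $\zeta$ sufficiently small in terms of the template, $\epsilon$ and $r$. Right vertices $v$ are always weighted in proportion to their degrees.

The construction makes many copies of the template. It adds attributes that can cancel the rounding error $x-p$ in each copy, provided that the game has a good labeling.

*Attributes.* A random *table* $T$ lists $n$ independent template profiles $T(1),\dots,T(n)$. Their levels are drawn with probabilities $p$, the remaining probability going to level 0. Let $X_\nu\subseteq[n]$ be the set of positions whose profile has coordinate $\nu$ equal to 1. Introduce:

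- a copy $x^{vT}$ of the template's attributes for every $v$ and $T$;
- a 0–1 attribute $y_{u\nu}(Z)$ for every left vertex $u$, every $\nu$ and every $Z\subseteq[2n]$;
- a 0–1 attribute $s_v$ for every $v$, with weighted average $\bar s$.

*Consumers.* A random set has *bias* $\beta$ if it contains each element independently with probability $\beta$. Fix $\nu$ and put $\beta_\nu=rp_\nu$. For an edge $e=(u,v)$, draw $Z\subseteq[2n]$ with bias $\beta_\nu$, so that $\pi_e(Z)$ has bias $2\beta_\nu-\beta_\nu^2$. By adding elements independently, enlarge $\pi_e(Z)$ to a set $X'$ of bias $4\beta_\nu$, and then to a set $X$ of bias $p_\nu$. Define

$$g_{v\nu}(X)=\operatorname*{avg}_{e=(u,v)}E[y_{u\nu}(Z)\mid X],\qquad \mu_{v\nu}=E\,g_{v\nu}(X),$$

where the average is over the edges at $v$. Both quantities are convex combinations of the attributes $y$. For a pair $(v,T)$, put

$$D_\nu=\frac{g_{v\nu}(X_\nu)-\mu_{v\nu}}r,\qquad P_\nu=\frac{\kappa(\mu_{v\nu}+\beta_\nu)}{4r}.$$

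For each template consumer $i$, introduce a consumer $(v,T,i)$ who is won exactly when $F>0$, where

$$F_0=\sum_\nu w_{i\nu}(x^{vT}_\nu-D_\nu)-\sum_\nu|w_{i\nu}|P_\nu-\theta_i,\qquad F=F_0+\frac3r\Big(s_v-\frac{2\bar s}\epsilon\Big).\tag{3}$$

We have $|F_0|\le2/r$, so the range of $F$ is at most $10/(r\epsilon)$. Repeat consumers in proportion to the probability of $(v,T)$. The resulting problem has polynomial size.

The affine function $F$ is negative when all $s_v=1$. As the consumer's status quo, take a profile maximizing $F$ subject to $F\le0$. The coefficients are polynomially bounded integers over a common polynomial denominator, so dynamic programming finds such a profile. Before scaling, the relative utility is then at least $F$, and is positive exactly when $F$ is positive.

*Case 1. Some labeling $\sigma$ satisfies a fraction $1-\zeta$ of the edges.* Set $x^{vT}=T(\sigma(v))$, and set $y_{u\nu}(Z)=1$ exactly when $\sigma(u)\in Z$. Set $s_v=1$ exactly when more than a fraction $\sqrt\zeta$ of the edges at $v$ are violated. Then $\bar s\le\sqrt\zeta$, $\mu_{v\nu}=\beta_\nu$ and $P_\nu=\kappa p_\nu/2$. Moreover,

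$$E[y_{u\nu}(Z)\mid X]=r\,\mathbf 1[\pi_e(\sigma(u))\in X].$$

If $s_v=0$, it follows that $x^{vT}_\nu-D_\nu$ is within $\sqrt\zeta$ of $p_\nu$. By (1), $w_i\cdot p-\theta_i>\kappa\sum_\nu|w_{i\nu}|p_\nu$. Hence $F_0\ge\kappa p_*/2-\sqrt\zeta$. If $s_v=1$, then $F_0+3s_v/r\ge1/r$.

For small $\zeta$, every consumer therefore has $F\ge\kappa p_*/3$. Dividing by the range gives (i).

*Case 2. The value is at most $\zeta$.* Fix any profile. If $\bar s>\epsilon$, then (3) is negative for every consumer, so suppose that $\bar s\le\epsilon$.

Lemma 2 in the Appendix shows that, for each $\nu$, all $v$ outside a set of weight at most $\epsilon/N$ satisfy

$$E\,|g_{v\nu}(X)-\mu_{v\nu}|\le\frac{\kappa\epsilon}{4N}(\mu_{v\nu}+\beta_\nu).\tag{4}$$

For such $v$, Markov's inequality gives $\Pr_T(|D_\nu|>P_\nu)\le\epsilon/N$.

Call $(v,T)$ *exceptional* if $s_v=1$ or if $|D_\nu|>P_\nu$ for some $\nu$. Exceptional pairs have probability at most $3\epsilon$. At any other pair, $F\le w_i\cdot x^{vT}-\theta_i$. Thus $(v,T,i)$ is won only if $x^{vT}$ wins $i$ in the template, and the share is at most $S+3\epsilon$.

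Finally, consider a line of fewer than $1/(3\epsilon)$ profiles that wins everybody, and discard members that win nobody. Some pair $(v,T)$ is exceptional for none of the remaining members. Their copies $x^{vT}$ win every template consumer, so there are at least $M$ of them. This gives (ii). ∎

¹ Perfect completeness for 2-to-1 games has been announced (OpenAI, 2026). The attributes $s_v$ make it unnecessary here.

**Proof of Theorem 1.** In (a) and (b), let $L$ be a large integer and take $\kappa=L^{-1}$, $\epsilon=L^{-2}$ and $r=L^{-12}$. Implied constants depend only on $J$. Both templates will have $N=O(L^2)$ and $\ln(1/p_*)=O(L)$, so (2) holds.

*(a)* Use $L^2$ attributes. Give every nonzero level of attribute $k$ probability $p_k=(1-\kappa)^{k-1}/J$. Then $p_*=\Theta(e^{-L})$.

Let $m$ be the least size of a line whose convex hull meets $Q$. For each smaller nonempty line, introduce a consumer given by a rational hyperplane strictly separating that line from $Q$. Then (1) holds and $M\ge m$.

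To bound $m$, write $z=\sum_{t\le m}\alpha_tx^t\in Q$ as a convex combination with $\alpha_1\ge\dots\ge\alpha_m$. Put $\alpha_{m+1}=0$ and $R_t=\sum_{s\ge t}\alpha_s$.

Suppose that $\alpha_t>2p_*$, and let $k$ be the first index with $(1+\kappa)p_k<\alpha_t$. None of $x^1,\dots,x^t$ can use a nonzero level of attribute $k$. The later profiles must supply all $J-1$ of these levels, so

$$R_{t+1}\ge(J-1)(1-\kappa)p_k.$$

If $k=1$, this is at least $(1-\kappa)(1-1/J)R_t$. If $k>1$, then $\alpha_t\le(1+\kappa)p_k/(1-\kappa)$, so $R_{t+1}\ge(J-1)(1-3\kappa)\alpha_t$. As $R_t=R_{t+1}+\alpha_t$, both cases give

$$R_{t+1}\ge(1-3\kappa)(1-1/J)R_t.$$

At the first $t$ with $\alpha_t\le2p_*$, we have $R_t\le2mp_*$. Consequently

$$\big[(1-3/L)(1-1/J)\big]^m\le2mp_*.$$

If $m\le JL$, taking logarithms gives $m\ln(J/(J-1))\ge L-O(\log L)$. If $m>JL$, the same inequality is immediate.

The margin in Lemma 1 is at least $L^{-16}e^{-L}$. Choose the largest $L$ for which this is at least $\delta$. Then $L=\ln(1/\delta)-O(\log\log(1/\delta))$, and (a) follows.

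*(b)* Use $L$ attributes. For each $k$ and each $j\ge1$, introduce a consumer who is won when

$$x_{jk}-\sum_{t>k}\sum_{j'\ge1}x_{j't}>0.$$

This consumer is won only if $k$ is the last attribute at a nonzero level and that level is $j$. Hence $S=1/((J-1)L)$.

Put $b=J(1+3\kappa)$ and $p_{jk}=b^{-k}$. Condition (1) holds because $(1+\kappa)(J-1)/(b-1)<1-\kappa$. Since $p_*\ge e^{-3}J^{-L}$, the margin in Lemma 1 is at least $L^{-16}J^{-L}$. We may therefore take $L=\log_J(1/\delta)-O(\log\log(1/\delta))$. Finally, $S+3\epsilon=1/((J-1)L-O(1))$.

*(c)* Use one two-level attribute and one consumer, who is won by level 1. Choose rationals $p\in[\delta^a/2,\delta^a]$ and $\epsilon$ with $3\epsilon\in[\delta^{(1-a)/5}/2,\delta^{(1-a)/5}]$. Put $\kappa=1/2$ and $r=\epsilon^3$. For small $\delta$, (2) holds and $\kappa\epsilon rp/30\ge\delta$.

In the construction of Lemma 1, fix every $x^{vT}$ at level 0 before choosing the status quos. In Case 1, this leaves $F$ unchanged for a fraction $1-p$ of the consumers. In Case 2, only consumers at exceptional pairs can be won. ∎

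### Problems without a margin

**Theorem 2.** *Let $0<\epsilon<1$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm obtains expected share $(\log K)^{-1+\epsilon}$ on all unanimous problems with a large number $K$ of two-level attributes. This holds even if all consumers have the same status quo. Under the sliding scale conjecture, the bound can be replaced by $C/\log K$ for a constant $C$.*

**Proof.** Consider a system of constraints $u$, each on at most $q$ variables and given by its list of satisfying assignments $b$. Let $n$ be the total size. Dinur et al. (2011) show that, for a constant $q=q(\epsilon)$, it is NP-hard to distinguish satisfiable systems from systems in which at most a fraction $2^{-\Omega((\log n)^{1-\epsilon/2})}$ can be satisfied. The sliding scale conjecture (Bellare et al., 1993) gives the same statement with $n^{-\Omega(1)}$.

Bound this fraction by $\rho^{2q+2}$, where $\rho\ge1/n$ is a power of $1/2$ and $\log(1/\rho)$ has the corresponding order. Put

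$$d=16\lceil\log n/\log(1/\rho)\rceil,\qquad G=32qd.$$

Let $L$ be the largest integer with $G^{4L}\le1/\rho$. For $s=1,\dots,L$, put $\eta_s=G^{-L-s}$. Then $\rho^{1/2}\le\eta_s\le\rho^{1/4}$.

Introduce a 0–1 attribute $y_{ub}$ for each constraint and each of its satisfying assignments. For a variable $v$ and value $a$, define

$$\ell_u=\sum_by_{ub},\qquad \mu(v,a)=\operatorname*{avg}_{u\ni v}\sum_{b:\,b_v=a}y_{ub}.$$

Let $f_v$ be the fraction of constraints containing $v$, divided by $q$. Thus $\sum_vf_v\le1$.

For each $s$, create $n^2$ consumers $(s,\omega)$ independently, each with a new 0–1 attribute $x_{s\omega}$ and two random linear forms:

- $A_{s\omega}$ is the average of $\ell_u$ over $2^s$ independently sampled constraints;
- $B_{s\omega}$ is a sum that includes each $\mu(v,a)$ independently with probability $\eta_sf_v$.

Let $\phi_t$ be the average of $x_{t\omega}$ over $\omega$. Before scaling, the consumer's relative utility is

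$$A_{s\omega}-\frac{8q}{\eta_s}\Big(B_{s\omega}-d\,x_{s\omega}+d\sum_{t>s}\phi_t\Big).\tag{5}$$

The common status quo is the zero profile, and $K\le n^3$.

*Case 1. The system has a satisfying assignment $\sigma$.* Let $y$ indicate the restrictions of $\sigma$, and set $x_{s\omega}=1$ exactly when $B_{s\omega}>0$. Then $A_{s\omega}=1$, and $B_{s\omega}$ is a sum of independent indicators with total mean at most $\eta_s$.

Hence $\Pr(B_{s\omega}\ge d)\le\eta_s^d\le n^{-4}$. Also $n^2\eta_t\ge n$. By the union and Chernoff bounds, with probability $1-o(1)$ all $B_{s\omega}\le d$ and all $\phi_t\le2\eta_t$. Every utility (5) is then at least $1-16qd/(G-1)>0$.

*Case 2. At most a fraction $\rho^{2q+2}$ can be satisfied.* Fix $y$. Let $\tau\ge0$ be the least integer such that at most a fraction $\rho$ of the constraints have $\ell_u>\tau$. For those constraints, scale down the $y_{ub}$ so that they sum to $\tau$. Primes denote the scaled quantities. The average $Y$ of the $\ell'_u$ satisfies $Y\ge\rho\tau$.

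Call a consumer *exceptional* if $A_{s\omega}>2Y$ or $B_{s\omega}<\eta_sY/(4q)$. If $Y=0$, this has probability at most $2^s\rho$. Suppose that $Y>0$.

Call $(v,a)$ *heavy* if $\mu'(v,a)>\rho Y$. Since $\sum_a\mu'(v,a)\le\tau$, each variable has at most $\rho^{-2}$ heavy values. Assigning heavy values at random shows that at most a fraction $\rho^2$ of the constraints have a satisfying assignment made entirely of heavy values. These constraints contribute at most $\rho^2\tau\le Y/2$ to $Y$.

The non-heavy terms of $B'_{s\omega}$ therefore have total mean at least $\eta_sY/(2q)$. Their total variance is at most $\rho Y$ times that mean. Chebyshev's inequality gives

$$\Pr\big(B_{s\omega}<\eta_sY/(4q)\big)\le8q\rho/\eta_s\le8q\rho^{1/2}.$$

Next, let $\xi=\ell'_u/Y$ for a random $u$, so that $E\xi=1$. Truncating $\xi$ at $2^s$ and applying Chebyshev's inequality gives

$$\Pr(A_{s\omega}>2Y)\le2^s\rho+2^s\Pr(\xi>2^s)+2^{-s}E[\xi^2;\,\xi\le2^s].$$

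Each of the last two terms sums over $s$ to at most $2E\xi=2$. The expected fraction of exceptional consumers is thus at most $8q\rho^{1/2}+\rho^{3/4}+4/L\le5/L$ for large $n$.

By Hoeffding's inequality, this fraction exceeds $6/L$ with probability at most $e^{-2n^2/L}$. There are at most $2^n$ choices of $y$. With probability $1-o(1)$, the bound $6/L$ holds for all of them.

By (5), a non-exceptional consumer is won only if $x_{s\omega}=1$ and $\sum_{t>s}\phi_t<1$. Let $s_0$ be the first index satisfying the latter inequality. Then $\sum_{s\ge s_0}\phi_s<2$, so such consumers form a fraction less than $2/L$. Every profile therefore has share at most $8/L$.

For large $n$, $L\ge(\log n)^{1-2\epsilon/3}$. Under the conjecture, $G=O(1)$ and $L=\Omega(\log n)$. Repeated runs of an algorithm with the stated share would distinguish the two cases. ∎

## 3. Linear-programming formulation

A *blend* $z$ gives a probability distribution $(z_{jk})_j$ over the levels of each attribute. Extend $c_i$ linearly to blends. Relaxing the integer program of Kohli and Krishnamurti (1989) leads to

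$$\text{Minimize }\sum_ih_i\tag{6}$$

subject to

$$c_i(z)+h_i\ge\delta,\quad h_i\ge0\quad\text{for all }i,\qquad z\text{ a blend}.\tag{7}$$

In a $\delta$-unanimous problem the optimal value is zero. It remains to replace an optimal blend by a few profiles.

## 4. Heuristics

Both heuristics expand a blend as a geometric series of profiles. For $J=2$, the first reads off the binary digits of the blend. Binary expansions are a classical rounding tool (Lovász, Spencer and Vesztergombi, 1986). Here each digit vector is offered as a product, however small its weight in the expansion.

### The digit heuristic

*Initialization.* Let $z^0$ solve (6)–(7), and choose a line size $m$.

*Recursion.* For $t=1,\dots,m$, let $x^t$ use a level of largest weight in $z^{t-1}$ for each attribute. Set

$$z^t=\frac{Jz^{t-1}-x^t}{J-1}.\tag{8}$$

The largest weight is at least $1/J$, so $z^t$ is a blend.

*Termination.* Return $x^1,\dots,x^m$. If one product is wanted, return the member with the largest share.

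### The probing heuristic

This version needs no margin. It begins by probing (Savelsbergh, 1994).

*Initialization.* For each remaining level $(j,k)$, use linear programming to seek a blend on the remaining levels with $z_{jk}=1$ and $\min_ic_i(z)>0$. Delete the level if there is none. Repeat until a complete pass deletes nothing. Let $z^0$ be the average of the blends found in that pass.

*Recursion.* For $t=1,\dots,m$, where $m=\lceil2J\ln K\rceil$, choose $x^t$ as above and set

$$z^t=\frac{2Jz^{t-1}-x^t}{2J-1}.\tag{9}$$

*Termination.* Return each $x^t$ with probability $1/(m+8J)$. With the remaining probability, draw the levels independently from $z^m$.

The digit heuristic solves one linear program and the probing heuristic solves $O(J^2K^2)$. Each recursion step takes $O(JK)$ arithmetic operations.

## 5. Performance evaluation

### Worst-case analysis with a margin

**Theorem 3.** *(a) In a $\delta$-unanimous problem, the digit heuristic with $m=\lfloor\Lambda(\delta)\rfloor+1$ wins every consumer. One of its profiles has share at least $1/m$.*

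*(b) Suppose that some profile wins a fraction $1-\eta$ of the consumers with margin $\delta$. With $m=\lfloor\Lambda(\delta/2)\rfloor+1$, the line wins a fraction at least $1-4\eta/\delta$. One of its profiles has share at least $(1-4\eta/\delta)/m$.*

**Proof.** Iterating (8) gives

$$z^0=\sum_{t=1}^m\frac1J\Big(1-\frac1J\Big)^{t-1}x^t+\Big(1-\frac1J\Big)^mz^m.$$

If no $x^t$ wins consumer $i$, then $c_i(z^0)\le(1-1/J)^m$. In (a), this is less than $\delta$, whereas $c_i(z^0)\ge\delta$ for all $i$.

In (b), the promised profile shows that the optimum of (6) is at most $2\eta I$. A consumer missed by the line has $c_i(z^0)<\delta/2$, and hence $h_i>\delta/2$. There are at most $4\eta I/\delta$ such consumers.

The statements about single profiles follow by averaging. ∎

For example, with two-level attributes and a margin of 1%, seven products suffice for any numbers of consumers and attributes. By Theorem 1, unless P = NP, the line size is asymptotically optimal for every fixed $J$, and the share is asymptotically optimal for $J=2$.

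### Worst-case analysis without a margin

**Theorem 4.** *In a unanimous problem, the probing heuristic wins each consumer with probability at least $1/(m+8J)$, where $m=\lceil2J\ln K\rceil$. The line consisting of $x^1,\dots,x^m$ and $\lceil8J\ln(2I)\rceil$ independent draws from $z^m$ wins everybody with probability at least $1/2$.*

**Proof.** The levels of a profile that wins everybody are never deleted. Thus $z^0$ exists, $c_i(z^0)>0$ for all $i$, and every remaining level has weight at least $1/(JK)$.

In (9), a selected level keeps weight at least $1/(2J)$. Every other weight is multiplied by at least $e^{1/(2J)}$. After $m$ steps, every remaining level therefore has weight at least $1/(2J)$.

Since $z^0$ is a convex combination of $x^1,\dots,x^m$ and $z^m$, a consumer won by no $x^t$ has $c_i(z^m)>0$. For a draw $x$ from $z^m$, write

$$W=c_i(x)-c_i(z^m)=\sum_k\xi_k,$$

where the $\xi_k$ are independent with mean zero. If $EW^2=0$, the consumer is always won.

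Otherwise we use the fourth moment method (Berger, 1997). Each value of $\xi_k$ has probability at least $1/(2J)$, so $\xi_k^2\le2J\,E\xi_k^2$. It follows that $EW^4\le2J(EW^2)^2$. The Cauchy–Schwarz and Hölder inequalities give

$$\Pr(W>0)\ge\frac{(E|W|)^2}{4EW^2}\ge\frac{(EW^2)^2}{4EW^4}\ge\frac1{8J}.$$

Every consumer is therefore won either by some $x^t$, or by a draw with probability at least $1/(8J)$. This proves the first claim. A union bound over consumers proves the second. ∎

**Corollary.** *Given a feasible system of integer linear inequalities in $K$ 0–1 variables, a randomized polynomial-time algorithm finds a 0–1 point satisfying an expected fraction at least $1/(4\ln K+17)$ of them. For fixed $\epsilon\in(0,1)$, no such algorithm guarantees $(\log K)^{-1+\epsilon}$ for all large $K$ unless NP ⊆ BPP.*

**Proof.** Replace $a\cdot x\ge b$ by $a\cdot x-b+\frac12>0$. The proof of Theorem 4 uses only that the $c_i$ are affine. Conversely, clearing denominators turns the unanimous problems of Theorem 2 into feasible 0–1 programs. ∎

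## 6. Conclusion

When one product can win a whole market with margin $\delta$, about $\log_{J/(J-1)}(1/\delta)$ efficiently computed products can take its place. Unless P = NP, no polynomial-time method improves the leading term. For two-level attributes, the same heuristic gives the asymptotically best single-product share. The fraction of exceptions that the promise can tolerate is $\delta^{1+o(1)}$.

The results assume additive utilities and no infeasible profiles. The hardness bounds are asymptotic, and the heuristics have not been tested on conjoint data.

Two questions remain. For $J>2$, the optimal single-product share is determined only within a factor of $\log_2J$. Without a margin, the exact order $1/\log K$ is established only under the sliding scale conjecture.

## Appendix. The averaging estimate

**Lemma 2.** *In the construction of Lemma 1, suppose that $\zeta$ is sufficiently small and the game has value at most $\zeta$. For every setting of $y$ and every $\nu$, the vertices $v$ violating (4) have weight at most $\epsilon/N$.*

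**Proof.** Fix $\nu$ and omit it from the notation. The *influence* $\operatorname{Inf}_a(h)$ is the expected variance of $h$ in coordinate $a$, given the other coordinates. Let $\Gamma_\rho(\alpha,\mu)$ be the probability that two standard normal variables with correlation $\rho$ fall below their $\alpha$- and $\mu$-quantiles, respectively.

We use the following result (Mossel, 2010, Theorem 1.14 and Proposition 1.15). Let $(X'_a,X_a)$, $a\in[n]$, be independent copies of a fixed pair of bits with correlation in $[0,\rho]$, where $\rho<1$. For every $\xi>0$ there is a $\tau>0$, independent of $n$, such that

$$E[f(X)h(X')]\le\Gamma_\rho(Ef,Eh)+\xi\tag{10}$$

whenever $f$ and $h$ take values in $[0,1]$ and all influences of $h$ are at most $\tau$.

Nested bits with means $\alpha\le\alpha'$ have squared correlation at most $\alpha/\alpha'$. Thus (10) applies to our sets with $\rho=2\sqrt r$, and $\rho^2\le1/2$. Put $\gamma=\kappa\epsilon/(4N)$ and $\xi=\gamma\beta/4$.

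For $e=(u,v)$, define $h_e(X')=E[y_u(Z)\mid X']$. Let $h_v$ be its average over the edges at $v$. Then $g_v(X)=E[h_v(X')\mid X]$ and $Eh_v=\mu_v$.

*Small influences imply (4).* By Pinsker's inequality, the total variation distance between $\mathcal N(\rho t,1-\rho^2)$ and $\mathcal N(0,1)$ is at most $\rho(|t|+1)/2$. Put $t_0=\sqrt{2\ln(1/\beta)}\ge1$. For a standard normal $G$ and an event $H$ of probability $\mu$,

$$E[|G|;H]\le t_0\mu+E[|G|;\,|G|>t_0]\le t_0\mu+\beta.$$

Conditioning on the second normal variable therefore gives

$$\Gamma_\rho(\alpha,\mu)-\alpha\mu\le\rho t_0(\mu+\beta).$$

Suppose that all influences of $h_v$ are at most $\tau$. Apply (10) with $f$ the indicator of $\{g_v>\mu_v\}$. Then

$$E|g_v-\mu_v|=2E[f\cdot(g_v-\mu_v)]\le2\rho t_0(\mu_v+\beta)+2\xi.$$

By (2), $(2\rho t_0)^2=32r\ln(1/\beta)\le\gamma^2/4$. Hence the right side is at most $\gamma(\mu_v+\beta)$, which is (4).

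*Large influences are rare.* We decode labels from influences, as in Dinur, Mossel and Regev (2009). Expand $y_u$ in the orthonormal Fourier basis for bias $\beta$, and put

$$\iota_u(b)=\sum_{B\ni b}2^{-|B|/2}\,\hat y_u(B)^2.$$

Since $s2^{-s/2}\le2$ for all $s\ge0$, we have $\sum_b\iota_u(b)\le2$.

The bit $X'_a$ depends on $Z$ only through whether $Z$ meets $\pi_e^{-1}(a)$. Its squared correlation with that event is at most $1/2$. Conditioning on $X'_a$ thus multiplies the squared norm of any mean-zero function of this pair of coordinates by at most $1/2$.

For $A\subseteq[n]$, collect the Fourier terms of $y_u$ with $\pi_e(B)=A$. By independence across pairs, their conditional expectation given $X'$ is the Fourier component of $h_e$ on $A$. Their squared norm is multiplied by at most $2^{-|A|}$. As $|\pi_e(B)|\ge|B|/2$,

$$\operatorname{Inf}_a(h_e)\le\sum_{b\in\pi_e^{-1}(a)}\iota_u(b).\tag{11}$$

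Label each $u$ at random, choosing $b$ with probability at least $\iota_u(b)/2$. If $\operatorname{Inf}_a(h_v)>\tau$ for some $a$, label $v$ with $a$. Influence is convex, so (11) shows that an expected fraction at least $\tau/2$ of the edges at such a vertex are satisfied.

These vertices consequently have weight at most $2\zeta/\tau$. Since $\tau$ does not depend on $n$, we can choose $\zeta\le\epsilon\tau/(2N)$ for all $\nu$ simultaneously. ∎
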